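# Exact learning by quantum annealing in the Gaussian binary perceptron with squared hinge energy at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassi and Zecchina predicted that a decreasing transverse field drives a binary perceptron efficiently into rare, dense regions of solutions. We prove this for the real-time Schrödinger dynamics, with Gaussian patterns, the squared hinge energy and a small constant load. For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for every margin $\kappa\ge0$, every load $\alpha\le\alpha_0/(1+\kappa^2)$ and large $N$, an anneal of duration $O(N^{8/5})$ satisfies all $\lfloor\alpha N\rfloor$ constraints with probability at least $1-\varepsilon$. The schedule is a decreasing staircase that does not depend on the patterns. The load is within a constant factor of the storage capacity, uniformly in $\kappa$. As the load decreases, the local entropy per spin of the output approaches its largest possible value. The proof uses no spectral gap. We do not prove a running-time lower bound for classical annealing.

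## I. Introduction

Quantum annealing (QA) looks for the minimum of a classical energy by adding a transverse field and gradually removing it [1,2]. Its usual justification is the adiabatic theorem, which requires a lower bound on the spectral gap. Rigorous successes are known for permutation-symmetric energies [3] and for specially constructed ones [4]. In many random non-convex problems the gap is instead expected to be exponentially small [5].

Baldassi and Zecchina [6] proposed learning with binary weights as a natural problem on which QA should work. The solution space of the binary perceptron is unusual. At every positive load almost all solutions are isolated, as Gong and Li recently proved [7], yet there are also rare regions in which solutions are dense [8]. A transverse field favors extended regions, because spreading over them lowers the kinetic energy [9]. Ref. [6] argued that QA reaches these regions in a short time. The evidence came from replica calculations, path-integral simulations and real-time simulations of 21 spins. Later work on the unitary dynamics [10] was numerical as well. To our knowledge, there was no proof that QA reaches zero training error in polynomial time at any positive load.

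Here we give such a proof, and we show that the solution found is dense in a strong sense. Zero error is more demanding than a small fraction of errors. The field has to be lowered to an inverse power of $N$, so the constraints become hard walls. The state must then be controlled over $\log N$ scales of the field, although it carries an extensive energy and is never shown to be close to a ground state.

The result has three restrictions.

- The patterns are Gaussian and the energy has exponent $n=2$. Ref. [6] uses $\pm1$ patterns and $n\in\{0,1\}$. All exponents have the same zero-energy configurations, but the proof uses $n=2$.
- The load is a small constant, which we have not tried to optimize.
- At a fixed load we prove a success probability $1-\varepsilon$, not $1-o(1)$.

Classical algorithms designed for the perceptron also work at positive load [11–13], and one of them provably finds a cluster of almost maximal diameter [12]. We claim no advantage over them. The point is that a general-purpose physical process, given only the energy function, reaches the dense solutions.

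## II. Energy function and annealing protocol

There are $N$ weights $\sigma_i=\pm1$ and $M=\lfloor\alpha N\rfloor$ patterns with independent standard Gaussian entries $\xi^\mu_i$. Random labels can be absorbed into the patterns. For a margin $\kappa\ge0$, the energy is

$$
E(\sigma)=\sum_{\mu=1}^M(\kappa-\Delta_\mu)_+^2,\qquad \Delta_\mu=\frac1{\sqrt N}\sum_{i=1}^N\xi^\mu_i\sigma_i ,
$$

where $z_+=\max(z,0)$. This is the member $n=2$ of the family $\sum_\mu(\kappa-\Delta_\mu)_+^n$ studied by Horner [14]; see also [15]. The set of solutions is $\mathcal S=\{\sigma:E(\sigma)=0\}$. The quantum Hamiltonian is

$$
\hat H(\Gamma)=E(\{\hat\sigma^z_i\})-\Gamma\sum_{i=1}^N\hat\sigma^x_i .
$$

The protocol has a single parameter $\Gamma_0$, independent of $N$. Let $\Gamma_j=2^{-j}\Gamma_0$, and let $J$ be the first index with $\Gamma_J\le N^{-8/5}$.

1. Start with all spins along $+x$, which is the ground state at $\Gamma=\infty$.
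2. For $j=0,\dots,J$, evolve with $\hat H(\Gamma_j)$ for a time $T_j$. The $T_j$ are independent and uniform on $[0,\Gamma_j^{-49/50}]$.
3. Measure all spins along $z$, and call the outcome $\sigma^\star$.

There are $O(\log N)$ plateaus. For $\Gamma_0\le 1$ and large $N$, the total time is at most $4N^{8/5}$.

## III. Connection with the local entropy

The local entropy of a configuration counts the solutions around it [8]. We use a notion that covers all distances at once and also requires connectedness. Consider the *free walk* on $\{\pm1\}^N$, in which each spin flips at rate one regardless of the constraints.

**Definition.** A configuration $\sigma$ is *$\delta$-dense* if, for every $t\ge0$, the free walk started at $\sigma$ stays in $\mathcal S$ throughout $[0,t]$ with probability at least $e^{-\delta Nt}$.

**Proposition.** A $\delta$-dense configuration $\sigma$ is a solution, and it has the following properties.

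(a) At least $(1-\delta)N$ of its $N$ neighbors are solutions.

(b) For every $\gamma>0$, its local free entropy satisfies
$$
\frac1N\log\sum_{\sigma'\in\mathcal S}e^{\gamma\,\sigma\cdot\sigma'}\ \ge\ \log(2\cosh\gamma)-\frac\delta2\log\coth\gamma .
$$

(c) It is connected by single spin flips within $\mathcal S$ to at least $2^Ne^{-\delta N}$ solutions.

The term $\log(2\cosh\gamma)$ in (b) is the value in the absence of constraints. The proof is in Appendix E.

Dense solutions are atypical. By Theorem 1.1 of [7], with high probability only a fraction $e^{-\Omega(\sqrt N)}$ of the solutions have any neighbor in $\mathcal S$. A thermal annealer that stayed in equilibrium down to zero temperature would sample $\mathcal S$ uniformly. It would therefore almost never return a $\delta$-dense solution with $\delta<1$.

## IV. Annealing dynamics: analytical results

The probabilities below are over the patterns, the times $T_j$ and the measurement.

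**Theorem 1 (exact learning).** There are absolute constants $c,C>0$ with the following property. In the model of Sec. II, fix
$$
\kappa\ge0,\qquad 0<\Gamma_0\le c,\qquad 0<\alpha\le\frac{c\,\Gamma_0}{1+\kappa^2}.
$$
Then
$$
\liminf_{N\to\infty}\ \mathbb P\big(E(\sigma^\star)=0\big)\ \ge\ 1-C\,\Gamma_0^{1/400}.
$$

**Theorem 2 (the output is dense).** Under the same assumptions, for every $\delta>0$,
$$
\liminf_{N\to\infty}\ \mathbb P\big(\sigma^\star\text{ is }\delta\text{-dense}\big)\ \ge\ 1-C\,\Gamma_0^{1/400}-\frac{8\alpha(1+\kappa^2)}{\Gamma_0\,\delta}.
$$

Given $\varepsilon$, one first chooses $\Gamma_0$ and then any admissible load. With probability at least $1-\varepsilon$, the output is a $\delta$-dense solution with $\delta=O_\varepsilon(\alpha(1+\kappa^2))$. By averaging, each bound also holds for some deterministic times $T_j$ that do not depend on the patterns.

The dependence of the load on the margin cannot be improved. The expected number of solutions is at most $2^N(e^{-\kappa^2/2}/2)^M$, which tends to zero when $\alpha\ge2/(1+\kappa^2)$.

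We now describe the mechanism. In units of $\Gamma$, and up to a constant, the Hamiltonian is $L+\lambda E$. Here $L=\sum_i(1-\hat\sigma^x_i)$ is the kinetic energy and $\lambda=1/\Gamma$. Each $\Delta_\mu$ behaves like a particle next to a wall of stiffness $\lambda$. Halving the field injects the energy $\lambda\langle E\rangle$, which could in principle double the total at every step. We show that on average it is only a fraction $O(\lambda^{-1/50})$ of the initial energy. These fractions are summable, so the total remains a small multiple of $N$ while the walls become hard.

The bound on the injected energy says that a particle spends little time inside its wall. The wall always pushes in the same direction, so a long stay would build up a large momentum. The hypercube has no exact translations, and hence no exact momentum. We obtain one by treating the patterns as quantum coordinates and translating the *patterns* (Appendix A).

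The main step is to keep this momentum bounded as $\lambda$ grows (Appendix B). We split the gradient of the state with respect to the patterns into two parts. The part orthogonal to $\sigma$ receives no force from the walls. The part parallel to $\sigma$ does, but it is controlled by the kinetic energy as long as the total energy is a small multiple of $N$. This is where the small load is used. Appendix C converts the gradient bound into the bound on the injected energy, and Appendix D iterates over the plateaus.

Several ingredients have precedents. Disorder was encoded in a quantum register in [16]. Our change of frame is analogous to that of Lee, Low and Pines [17], and bosonic descriptions of Gaussian disorder appear in the analysis of quantum optimization circuits [18]. Appendix C is a positive commutator argument in the spirit of Morawetz [19]. Following a band of low energies, instead of one level, is the viewpoint of diabatic annealing [20].

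## V. Conclusions

For Gaussian patterns, the squared hinge energy and a small constant load, QA finds exact solutions in polynomial time, and it finds them in the dense regions that equilibrium sampling misses. In this setting, this establishes the quantum part of the scenario of [6]. Both conclusions follow from a bound on the energy of the evolving state.

The exponents $n=0,1$ and binary patterns remain open, as do loads near the capacity and the size of the spectral gap. We have also not proved that thermal annealing, run out of equilibrium on the same energy, fails to reach zero error.

## Appendix A: Averaging over the patterns

From now on $\alpha,\kappa,\Gamma_0$ are fixed as in Theorem 1, the constant $c$ is sufficiently small, and $N$ is sufficiently large. The letter $C$ denotes absolute constants. Set
$$
\lambda_j=1/\Gamma_j,\qquad \tau_j=\Gamma_jT_j,\qquad \mathcal E=2\lambda_0M(1+\kappa^2).
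$$
The rescaled time $\tau_j$ is uniform on $[0,\lambda_j^{-1/50}]$. The energy budget $\mathcal E$ grows linearly with $N$. Every $\lambda$ below is one of the $\lambda_j$, so that
$$
M\le\mathcal E\le2cN,\qquad 8\le\lambda\le2N^{8/5}\le\mathcal E^2. \tag{A1}
$$

### 1. A single wave function for all samples

Let $\mathcal H$ be the complex $L^2$ space of the standard Gaussian measure on $M\times N$ matrices $\xi$. Let $\xi\circ\sigma$ be the matrix $\xi$ with column $i$ multiplied by $\sigma_i$. To $\Phi\in\mathcal H$ we associate one spin state for each sample,
$$
\psi^\xi(\sigma)=2^{-N/2}\,\Phi(\xi\circ\sigma). \tag{A2}
$$
The Gaussian measure is invariant under sign changes, so $\mathbb E_\xi\|\psi^\xi\|^2=\|\Phi\|^2$.

Under this isometry, $\hat\sigma_i^x$ corresponds to the operator $R_i$ that reflects column $i$. The stability $\Delta_\mu$ corresponds to multiplication by $x_\mu=N^{-1/2}\sum_i\xi^\mu_i$. Put
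$$
y_\mu=(\kappa-x_\mu)_+,\qquad V=\sum_\mu y_\mu^2,\qquad L=\sum_i(1-R_i),\qquad H_\lambda=L+\lambda V .
$$
Note that $0\le L\le2N$, $L\le H_\lambda$ and $\lambda V\le H_\lambda$. Write $H_j=H_{\lambda_j}$. Up to a phase, the final state of the protocol corresponds to
$$
\Phi^{\rm out}=e^{-i\tau_JH_J}\cdots e^{-i\tau_0H_0}\,1 .
$$

Let $\mathcal D$ be the space of $C^1$ functions supported in the compact set $\Omega=\{\|\xi\|_{\rm op}\le4\sqrt N\}$, which is invariant under all $R_i$. Since $V$ is $C^1$, the operator $H_\lambda$ is bounded on $\mathcal D$ in the $C^1$ norm. Its evolution therefore preserves $\mathcal D$ and is smooth in time there. Through (A2) the evolution acts by unitary matrices whose $\xi$-derivatives grow at most linearly in time. By Fourier inversion, $\chi(H_\lambda)$ also preserves $\mathcal D$ for every $\chi\in C_c^\infty(\mathbb R)$.

For $M\le N$ one has $\mathbb P(\|\xi\|_{\rm op}>3\sqrt N)\le e^{-N/2}$ [21]. Mollifying a function of $\|\xi\|_{\rm op}$ with a radial kernel gives $\zeta\in\mathcal D$ with
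$$
0\le\zeta\le1,\qquad R_i\zeta=\zeta,\qquad|\nabla\zeta|\le1,\qquad\|1-\zeta\|=o(1).
$$

Write $\partial_{\mu i}=\partial/\partial\xi^\mu_i$. Its adjoint in $\mathcal H$ is $\partial^*_{\mu i}=\xi^\mu_i-\partial_{\mu i}$. For a fixed row $\mu$, the relation $[\partial_{\mu i},\partial^*_{\mu k}]=\delta_{ik}$ gives the standard bound
$$
\Big\|\sum_i\partial^*_{\mu i}f_i\Big\|^2=\sum_i\|f_i\|^2+\sum_{i,k}\langle\partial_{\mu k}f_i,\partial_{\mu i}f_k\rangle\le\sum_i\|f_i\|^2+\sum_{i,k}\|\partial_{\mu k}f_i\|^2. \tag{A3}
$$

### 2. Energy cutoffs

We say that $\Phi$ has *energy at most $e$* for $H_\lambda$ if it lies in the spectral subspace of the interval $[0,e]$.

Fix a smooth nonincreasing function $\eta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The *cutoff at level $e$ of width $w$* is
$$
\chi(z)=\eta\big((z-e)/w\big)\,\eta(-z/w).
$$
The operator $\chi(H_\lambda)$ is a contraction. It fixes vectors of energy at most $e$, and it produces vectors of energy at most $e+w$.

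Write $\chi(z)=\int\hat\chi(t)e^{-itz}dt$. The derivative $\chi'$ consists of two rescaled copies of $\eta'$, so $|\hat\chi(t)|\le C|t|^{-1}(1+w|t|)^{-3}$. Hence
$$
\int|t|^r|\hat\chi(t)|\,dt\le Cw^{-r},\qquad r\in\{\tfrac12,1,2\}. \tag{A4}
$$

## Appendix B: Dependence of the state on the patterns

Fix $\lambda$, and write $H=H_\lambda$ and $\Phi_t=e^{-itH}\Phi$. Operators on $\mathcal H$ act componentwise on the gradient $\nabla\Phi=(\partial_{\mu i}\Phi)_{\mu,i}$. Let $\nabla^\perp\Phi$ be obtained by subtracting, in each row $\mu$, the average over $i$. With $D_\mu=N^{-1/2}\sum_i\partial_{\mu i}$,
$$
\|\nabla\Phi\|^2=\|\nabla^\perp\Phi\|^2+\sum_\mu\|D_\mu\Phi\|^2. \tag{B1}
$$

### 1. The transverse gradient

**Lemma 1.** Let $\Phi\in\mathcal D$ and $F=2\sqrt{\lambda\langle\Phi,H\Phi\rangle}$. Then
$$
\|\nabla^\perp\Phi_t\|\le\|\nabla^\perp\Phi\|+2\Big|\int_0^t\|\nabla\Phi_s\|\,ds\Big|. \tag{B2}
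$$
For every cutoff $\chi$ of width $w\ge1$,
$$
\|\nabla\chi(H)\Phi-\chi(H)\nabla\Phi\|\le\frac Cw\big(\|\nabla\Phi\|+F\big). \tag{B3}
$$

*Proof.* The derivative $\partial_{\mu i}$ anticommutes with $R_i$ and commutes with the other reflections. Therefore
$$
i\frac d{dt}\partial_{\mu i}\Phi_t=H\,\partial_{\mu i}\Phi_t+2R_i\,\partial_{\mu i}\Phi_t-\frac{2\lambda}{\sqrt N}\,y_\mu\Phi_t . \tag{B4}
$$
As a vector indexed by $(\mu,i)$, the second term has norm $2\|\nabla\Phi_t\|$. The third has norm $2\lambda\langle\Phi_t,V\Phi_t\rangle^{1/2}\le F$. It does not depend on the index $i$, so it drops out of the equation for $\nabla^\perp\Phi_t$. Duhamel's formula gives (B2).

The first two terms of (B4) together define a self-adjoint operator on vector fields. Hence $\|\nabla\Phi_t\|\le\|\nabla\Phi\|+|t|F$. A second use of Duhamel's formula yields
$$
\|\nabla e^{-itH}\Phi-e^{-itH}\nabla\Phi\|\le2|t|\,\|\nabla\Phi\|+(|t|+t^2)F .
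$$
Integrating against $\hat\chi$ and using (A4) gives (B3). ∎

### 2. The longitudinal gradient

**Lemma 2.** Let $\Phi\in\mathcal D$ have norm at most $1$ and energy at most $2\mathcal E$. Then
$$
\|\nabla\Phi\|\le2\|\nabla^\perp\Phi\|+C\sqrt{\mathcal E}.
$$

*Proof.* The operators $\Pi_i=(1-R_i)/2$ are commuting projections, and $L=2\sum_i\Pi_i$. Since $\partial_{\mu i}(1-\Pi_i)=\Pi_i\partial_{\mu i}$,
$$
\sqrt N\,D_\mu\Phi=\sum_i\Pi_i\partial_{\mu i}\Phi+\sum_i\xi^\mu_i\,\Pi_i\Phi-\sum_i\partial^*_{\mu i}\Pi_i\Phi .
$$
Let $G=\|L^{1/2}\nabla\Phi\|^2$. We bound the squared norm of each of the three terms, summed over $\mu$.

For the first term, work in a joint eigenspace of the $\Pi_i$, where only $L/2$ of the projections are nonzero. Cauchy–Schwarz gives $\|\sum_i\Pi_if_i\|^2\le\frac12\sum_i\langle f_i,Lf_i\rangle$. This term contributes at most $G/2$.

For the second term, use $\|\xi\|_{\rm op}\le4\sqrt N$ pointwise on $\Omega$. It contributes at most $16N\sum_i\|\Pi_i\Phi\|^2=8N\langle\Phi,L\Phi\rangle$.

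For the third term, use (A3). We have $\partial_{\mu k}\Pi_i\Phi=\Pi_i\partial_{\mu k}\Phi$ for $i\ne k$, and $\|\partial_{\mu k}\Pi_k\Phi\|\le\|\partial_{\mu k}\Phi\|$. The contribution is at most $\frac M2\langle\Phi,L\Phi\rangle+\frac G2+\|\nabla\Phi\|^2$.

Since $\langle\Phi,L\Phi\rangle\le2\mathcal E$ and $M\le N$, we obtain
$$
\sum_\mu\|D_\mu\Phi\|^2\le C\mathcal E+\frac3N\big(G+\|\nabla\Phi\|^2\big). \tag{B5}
$$

It remains to bound $G$. Let $\chi$ be the cutoff at level $2\mathcal E$ of width $\mathcal E$, so that $\chi(H)\Phi=\Phi$. By (B3),
$$
\nabla\Phi=\chi(H)\nabla\Phi+r,\qquad\|r\|^2\le C\mathcal E^{-2}\|\nabla\Phi\|^2+C\lambda/\mathcal E .
$$
Use $L\le H$ on the first piece and $L\le2N$ on the second. This gives $G\le6\mathcal E\|\nabla\Phi\|^2+4N\|r\|^2$. Since $\lambda\le\mathcal E^2$, (B5) becomes
$$
\sum_\mu\|D_\mu\Phi\|^2\le C\mathcal E+\Big(\frac{18\mathcal E+3}N+\frac C{\mathcal E^2}\Big)\|\nabla\Phi\|^2 .
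$$
By (A1), the bracket is at most $3/4$ for small $c$ and large $N$. The claim follows from (B1). ∎

## Appendix C: Motion of a single stability

Fix a row $\mu$ and drop its index. Let $\mathcal H^1$ be the Sobolev space with norm
$$
\|\Phi\|_1^2=\|\Phi\|^2+\sum_i\|\partial_i\Phi\|^2 .
$$
Take $x$ as one of the orthonormal Gaussian coordinates, and let $\varphi$ be the standard Gaussian density. The map $\Phi\mapsto u(x)=\varphi(x)^{1/2}\Phi(x,\cdot)$ identifies $\mathcal H$ with $L^2(\mathbb R,dx;\mathcal K)$. Here $\mathcal K$ is the $L^2$ space of the remaining coordinates, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$, antilinear in the first entry.

The momentum $p=-i(D-x/2)$ acts on $u$ as $-i\,d/dx$. Thus $e^{iap}u(x)=u(x+a)$. Both $x$ and $p$ commute with the potentials of all other rows.

### 1. Commutators with the transverse field

**Lemma 3.** Let $U=2N^{-1/2}\sum_i\xi_iR_i$. For $\Theta\in\mathcal H^1$ we have $\|U\Theta\|\le4\|\Theta\|_1$ and $\|p\Theta\|\le\|\Theta\|_1$. If $f\in C^2(\mathbb R)$ is real with $f'$ and $f''$ bounded, and $\Phi\in\mathcal D$, then
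$$
\|[L,f(x)]\Phi\|\le\|f'(x)U\Phi\|+32\|f''\|_\infty\|\Phi\|, \tag{C1}
$$
$$
|\langle\Theta,[L,f(p)]\Theta\rangle|\le C\|f'(p)\Theta\|\,\|\Theta\|_1+C\|f''\|_\infty\|\Theta\|_1^2. \tag{C2}
$$

*Proof.* Write $\xi_i=\partial_i+\partial_i^*$. Cauchy–Schwarz for the first part and (A3) for the second give $\|U\Theta\|\le4\|\Theta\|_1$. In the same way, $\|x\Theta\|\le2\|\Theta\|_1$.

The reflection $R_i$ changes $x$ to $x-2\xi_i/\sqrt N$. By Taylor's formula,
$$
[L,f(x)]=\sum_i\big(f(x)-f(x-2\xi_i/\sqrt N)\big)R_i=f'(x)U+\sum_ir_iR_i ,
$$
where $|r_i|\le2\|f''\|_\infty\,\omega_i$ and $\omega_i=\xi_i^2/N$. The weights $\omega_i$ are invariant under reflections, and $\sum_i\omega_i\le16$ on $\Omega$. Hence
$$
\Big\|\sum_i\omega_i|R_i\Phi|\Big\|^2\le16\sum_i\|\omega_i^{1/2}R_i\Phi\|^2\le16^2\|\Phi\|^2,
$$
which proves (C1).

For a general $\Theta\in\mathcal H^1$, we have $\|\xi_i\Theta\|^2\le4\|\partial_i\Theta\|^2+2\|\Theta\|^2$. Therefore
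$$
\sum_i|\langle\Theta,r_iR_i\Theta\rangle|\le\frac{2\|f''\|_\infty}N\sum_i\|\xi_i\Theta\|^2\le8\|f''\|_\infty\|\Theta\|_1^2 .
$$
This proves (C2) with $x$ in place of $p$.

Finally, the unitary $\exp(\frac{i\pi}2\sum_k\partial_k^*\partial_k)$ commutes with $L$ and preserves $\|\cdot\|_1$. It conjugates $x=D^*+D$ into $i(D^*-D)=2p$. The statements about $p$ follow. ∎

### 2. Time spent inside the wall

Write $\langle A\rangle_t=\langle\Phi_t,A\Phi_t\rangle$.

**Lemma 4.** Let $\Phi\in\mathcal D$ have norm at most $1$ and energy at most $2\mathcal E$. Suppose that $\|\nabla\Phi_t\|^2\le C\mathcal E$ for $|t|\le2$. Then
$$
\int_{-2}^2\lambda\langle V\rangle_t\,dt\le C\lambda^{-1/24}\mathcal E, \tag{C3}
$$
$$
\int_{-2}^2\sum_\mu\langle\mathbf 1_{y_\mu>0}\rangle_t\,dt\le C\lambda^{-2/3}\mathcal E. \tag{C4}
$$

*Proof.* For each row define $\epsilon(t)=\|\Phi_t\|_1^2+\lambda\langle y^2\rangle_t$. Since $M\le\mathcal E$, the hypotheses give $\sum_\mu\epsilon_\mu(t)\le C\mathcal E$ for $|t|\le2$.

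Put $v(x)=(\kappa-x)_+^2$. For the observables $b$ used below, which are built from $x$ and $p$,
$$
\frac d{dt}\langle b\rangle_t=\lambda\langle i[v,b]\rangle_t+\langle i[L,b]\rangle_t . \tag{C5}
$$
We omit the time from estimates that hold at each $t$.

*Step 1: the mean force.* Take $b=p$. Then $i[v,p]=2y$. By Lemma 3, both $|\langle p\rangle|$ and $|\langle[L,p]\rangle|$ are at most $C\epsilon$. Integrating (C5) and summing over rows gives
$$
\int_{-2}^2\lambda\sum_\mu\langle y_\mu\rangle_t\,dt\le C\mathcal E. \tag{C6}
$$

For any $\ell>0$, the region $y\ge\ell$ has mass at most $\langle y\rangle/\ell$. In the region $0<y<\ell$, compare $u(x)$ with $u(x-\ell)$ and use $\|u-u(\cdot-\ell)\|\le\ell\|u'\|$. This gives
$$
\langle\mathbf 1_{y>0}\rangle\le3\ell^{-1}\langle y\rangle+2\ell^2\|u'\|^2 .
$$
Since $\|u'\|^2\le\epsilon$, the choice $\ell=\lambda^{-1/3}$ and (C6) prove (C4).

*Step 2: an observable for deep violations.* Set
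$$
d=\lambda^{-1/24},\qquad K=\lambda^{5/12},\qquad a_0=\frac1{Kd}=\lambda^{-3/8}.
$$
Since $\lambda\ge8$, we have $a_0\le d/2$. In the region $y<d$ we have $y^2\le dy$, so (C6) bounds its contribution to (C3). It remains to treat the region $y\ge d$.

Fix a smooth $\rho:\mathbb R\to[0,1]$, supported in $[\frac18,2]$ and equal to $1$ on $[\frac14,1]$. Put $\rho_a(x)=\rho(Kay)$ and $S_a=\sin(ap)$. Define
$$
b_a=p-\frac1a\big(S_a-\rho_aS_a\rho_a\big),\qquad b=\int_{a_1}^{a_0}b_a\,\frac{da}{a^2}.
$$
Here $a_1\in(0,a_0)$ is so small that $2Ka_1y\le1$ on $\Omega$. No estimate depends on $a_1$. All integrals over $a$ run over $[a_1,a_0]$ unless stated otherwise.

We can write
$$
b=g(p)+\int\rho_aS_a\rho_a\,\frac{da}{a^3},\qquad g(z)=\int\Big(z-\frac{\sin az}a\Big)\frac{da}{a^2}.
$$
We have $g(0)=g'(0)=0$. The second derivative $g''(z)=\int\sin(az)\,da/a$ is bounded by an absolute constant. Thus $|g'(z)|\le C|z|$ and $|g(z)|\le Cz^2$.

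For fixed $x$, the function $\rho_a(x)$ and its derivatives vanish unless $\frac1{8Ky}\le a\le\frac2{Ky}$. Also $|\rho_a'|\le CKa\le C/d$ and $|\rho_a''|\le CK^2a^2$. Integrating first over $a$, and using (C1) in the second line, we obtain
$$
\begin{aligned}
I_0&:=\int\|\rho_a\Phi\|^2\frac{da}{a^3}\le CK^2\langle y^2\rangle\le C\frac{K^2}\lambda\,\epsilon,\\
I_1&:=\int\|[L,\rho_a]\Phi\|^2\frac{da}{a^3}\le CK^2\|U\Phi\|^2+CK^4a_0^2\|\Phi\|^2\le C\frac{K^2}{d^2}\,\epsilon,\\
I_2&:=\int\|\rho_a\Phi\|_1^2\frac{da}a\le\frac C{d^2}\,\epsilon .
\end{aligned}
$$
Since $K^2\le\lambda$, it follows that
$$
|\langle b\rangle|\le C\|p\Phi\|^2+I_0\le C\epsilon. \tag{C7}
$$

*Step 3: the commutator with $L$.* By (C2), $|\langle[L,g(p)]\rangle|\le C\epsilon$. The Leibniz rule, together with (C2) for $f(z)=\sin az$ and $\Theta=\rho_a\Phi$, gives
$$
|\langle[L,\rho_aS_a\rho_a]\rangle|\le2\|[L,\rho_a]\Phi\|\,\|\rho_a\Phi\|+Ca\|\rho_a\Phi\|\,\|\rho_a\Phi\|_1+Ca^2\|\rho_a\Phi\|_1^2 .
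$$
Integrate against $da/a^3$ and apply Cauchy–Schwarz:
$$
|\langle[L,b]\rangle|\le C\big(\epsilon+\sqrt{I_0I_1}+\sqrt{I_0I_2}+I_2\big)\le C\Big(\frac{K^2}{d\sqrt\lambda}+\frac1{d^2}\Big)\epsilon\le C\lambda^{3/8}\epsilon. \tag{C8}
$$

*Step 4: the commutator with the wall.* Let
$$
\nu_a(x)=\rho_a(x)\rho_a(x+a)\in[0,1],\qquad m_a(x)=\frac{v(x)-v(x+a)}a\ge0 .
$$
Since $e^{iap}$ is a translation,
$$
\langle S_a-\rho_aS_a\rho_a\rangle=\operatorname{Im}\int(1-\nu_a(x))\,\big(u(x),u(x+a)\big)\,dx .
$$
Differentiate along the flow $\dot u=-ivu$, and then use $2\operatorname{Re}(z,z')\le|z|^2+|z'|^2$. This gives
$$
\begin{aligned}
\langle i[v,b_a]\rangle&=\int2y|u|^2dx-\int m_a(1-\nu_a)\operatorname{Re}\big(u(x),u(x+a)\big)\,dx\\
&\ge\int\Big[2y-\frac{v(x-a)-v(x+a)}{2a}\Big]|u|^2dx+\frac12\int m_a\nu_a|u|^2dx .
\end{aligned}\tag{C9}
$$

The square bracket vanishes for $|x-\kappa|\ge a$, because $v$ is a polynomial of degree at most two on each side of $\kappa$. For $|x-\kappa|<a$ it equals $-(a-|x-\kappa|)^2/(2a)$, which is at least $-a/2$.

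To bound $|u|$ near $\kappa$, take $\ell=\lambda^{-1/4}\ge a_0$. For $|x-\kappa|\le\ell$ and $x'\in[\kappa-2\ell,\kappa-\ell]$, we have $|u(x)|^2\le2|u(x')|^2+6\ell\|u'\|^2$. Averaging over $x'$ gives
$$
|u(x)|^2\le2\ell^{-3}\langle y^2\rangle+6\ell\|u'\|^2\le6\lambda^{-1/4}\epsilon .
$$
The first integral in the second line of (C9) is therefore at least $-6a^2\lambda^{-1/4}\epsilon$.

For the second integral, take $x$ with $y\ge d$, and take $a\in[\frac1{2Ky},\frac1{Ky}]$. Where $u$ is nonzero, this interval lies in $[a_1,a_0]$. We have $a\le a_0\le y/2$, so both $Kay$ and $Ka(y-a)$ lie in $[\frac14,1]$. Hence $\nu_a(x)=1$ and $m_a(x)=2y-a\ge y$. The integral of $da/a^2$ over this interval equals $Ky$. Integrating (C9) over $a$ gives
$$
\lambda\langle i[v,b]\rangle\ge\frac{K\lambda}2\langle y^2\mathbf 1_{y\ge d}\rangle-6a_0\lambda^{3/4}\epsilon=\frac{K\lambda}2\langle y^2\mathbf 1_{y\ge d}\rangle-6\lambda^{3/8}\epsilon. \tag{C10}
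$$

*Step 5: integration in time.* Insert (C8) and (C10) into (C5). Integrate over $[-2,2]$, bound the endpoint terms by (C7), and sum over rows:
$$
\int_{-2}^2\lambda\sum_\mu\langle y_\mu^2\mathbf 1_{y_\mu\ge d}\rangle_t\,dt\le\frac{C\lambda^{3/8}}K\,\mathcal E=C\lambda^{-1/24}\mathcal E .
$$
This completes the proof of (C3). ∎

## Appendix D: Analysis of the annealing protocol

### 1. Halving the field

**Lemma 5.** Let $\Phi$ satisfy the hypotheses of Lemma 4 and have energy at most $e\le2\mathcal E$ for $H_\lambda$. Let $\tau$ be uniform on $[0,\lambda^{-1/50}]$. Let $\chi$ be the cutoff at level $e$ of width $w=\lambda^{-1/200}\mathcal E$. Then
$$
\mathbb E_\tau\|\Phi_\tau-\chi(H_{2\lambda})\Phi_\tau\|\le C\lambda^{-1/400}.
$$

*Proof.* Write $H=H_\lambda$ and $H'=H_{2\lambda}=H+W$, where $W=\lambda V$. We have $0\le W\le H'\le2H$. The expectation of $W$ in $e^{-isH'}\Phi_\tau$ is therefore at most $4\mathcal E$ for all $s$.

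Differentiate the overlap of the two evolutions, and apply Cauchy–Schwarz for the form $W$:
$$
\|(e^{-itH'}-e^{-itH})\Phi_\tau\|^2\le2\Big|\int_0^t\big|\langle e^{-isH'}\Phi_\tau,W\Phi_{\tau+s}\rangle\big|\,ds\Big|\le4\sqrt{\mathcal E}\,\Big|\int_0^t\langle W\rangle_{\tau+s}^{1/2}\,ds\Big| .
$$
For $|s|\le1$, (C3) gives
$$
\mathbb E_\tau\langle W\rangle_{\tau+s}\le C\lambda^{1/50-1/24}\mathcal E\le C\lambda^{-1/50}\mathcal E .
$$
By Jensen's inequality, for $|t|\le1$,
$$
\mathbb E_\tau\|(e^{-itH'}-e^{-itH})\Phi_\tau\|\le C\big(|t|\,\lambda^{-1/100}\mathcal E\big)^{1/2}.
$$
The same bound holds for $|t|>1$, since the left side is at most $2$ and $\lambda^{-1/100}\mathcal E\ge1$.

Now $\Phi_\tau=\chi(H)\Phi_\tau$. Integrate against $|\hat\chi|$ and use (A4) with $r=\frac12$. The resulting bound is $C(\lambda^{-1/100}\mathcal E/w)^{1/2}=C\lambda^{-1/400}$. ∎

### 2. Proof of Theorem 1

We compare the true state with one in which a cutoff follows each change of field. The cutoffs belong only to the proof. Set
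$$
w_j=\lambda_j^{-1/200}\mathcal E,\qquad e_0=\mathcal E,\qquad e_{j+1}=e_j+w_j .
$$
For small $c$ we have $\sum_j\lambda_j^{-1/200}\le1$. Hence $e_j\le2\mathcal E$ for all $j$, and $\sum_j\tau_j\le1$.

*The initial vector.* Let $\chi$ be the cutoff at level $\mathcal E/2$ of width $\mathcal E/2$, and put $\Phi^0=\chi(H_0)\zeta$. The number $m=\lambda_0\mathbb E_\xi V$ is at most $\lambda_0M(1+\kappa^2)=\mathcal E/2$, so $\chi(m)=1$. Moreover $L\zeta=0$, and $V$ is a sum of $M$ independent identically distributed terms. Therefore
$$
\|\zeta-\Phi^0\|\le\|\chi'\|_\infty\|(H_0-m)\zeta\|\le\frac{C\lambda_0}{\mathcal E}\sqrt{\operatorname{Var}V}=o(1).
$$
By (B3), $\|\nabla\Phi^0\|\le2$.

*The truncated evolution.* Let $\chi_j$ be the cutoff at level $e_j$ of width $w_j$. Define
$$
\Phi^j_t=e^{-itH_j}\Phi^j,\qquad\Phi^{j+1}=\chi_j(H_{j+1})\,\Phi^j_{\tau_j}\quad(j<J).
$$
Each $\Phi^j$ lies in $\mathcal D$, has norm at most $1$, and has energy at most $e_j$ for $H_j$. It depends only on $\tau_0,\dots,\tau_{j-1}$.

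*The gradient stays bounded.* Let $q_j(t)=\|\nabla^\perp\Phi^j_t\|+\sqrt{\mathcal E}$. Lemma 2 gives $\|\nabla\Phi^j_t\|\le Cq_j(t)$ for all real $t$. By (B2) and Grönwall's inequality,
$$
q_j(t)\le e^{C|t|}q_j(0).
$$
At a cutoff, apply (B3) to $H_{j+1}\le2H_j$, for which $F\le C\sqrt{\lambda_j\mathcal E}$. This gives
$$
q_{j+1}(0)\le\Big(1+\frac{C\sqrt{\lambda_j}}{w_j}\Big)\,q_j(\tau_j).
$$
By (A1), $\sum_j\sqrt{\lambda_j}/w_j\le C\lambda_J^{101/200}/\mathcal E=o(1)$. Since also $\sum_j\tau_j\le1$, we get $q_j(0)\le C\sqrt{\mathcal E}$ for all $j$. Hence
$$
\|\nabla\Phi^j_t\|^2\le C\mathcal E\qquad(0\le j\le J,\ |t|\le2),
$$
with one absolute constant for all values of the random times. Lemmas 4 and 5 therefore apply to every $\Phi^j$.

*The final state.* Put $\tilde\Phi=\Phi^J_{\tau_J}$. The true evolution is unitary, so the errors made at the cutoffs add up in norm. Apply Lemma 5 at each step, conditionally on the earlier times:
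$$
\mathbb E\|\Phi^{\rm out}-\tilde\Phi\|\le o(1)+C\sum_j\lambda_j^{-1/400}\le C\,\Gamma_0^{1/400}+o(1).
$$

Let $\Psi=\mathbf 1_{V=0}\,\tilde\Phi$. By a union bound over the patterns and (C4),
$$
\mathbb E\|\tilde\Phi-\Psi\|^2\le C\lambda_J^{1/50-2/3}\mathcal E\le CN^{1-\frac85\cdot\frac{97}{150}}=o(1). \tag{D1}
$$
Both $\Phi^{\rm out}$ and $\Psi$ have norm at most $1$. For every orthogonal projection $Q$ it follows that
$$
\mathbb E\|Q\Phi^{\rm out}\|^2\le\mathbb E\|Q\Psi\|^2+2\,\mathbb E\|\Phi^{\rm out}-\Psi\|\le\mathbb E\|Q\Psi\|^2+C\,\Gamma_0^{1/400}+o(1). \tag{D2}
$$
Take $Q=\mathbf 1_{V>0}$. By (A2), the left side is $\mathbb P(E(\sigma^\star)>0)$, while $Q\Psi=0$. ∎

### 3. Starting from a strong field

The jump from $\Gamma=\infty$ to $\Gamma_0$ is not essential. The staircase may be preceded by any bounded nonincreasing ramp of fixed duration $T$ that ends at $\Gamma_0$. The conclusion of Theorem 1 then holds for $\alpha(1+\kappa^2)\le c/(T^2+\Gamma_0^{-2})$.

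To see this, evolve $\zeta$ along the ramp. The expectation of $V+\Gamma L$ does not increase, so it stays below $M(1+\kappa^2)$. As in Lemma 1, the gradient at the end has norm at most $1+2T\sqrt{M(1+\kappa^2)}$. Take the budget $\mathcal E=(T^2+\lambda_0^2)M(1+\kappa^2)$, which still satisfies (A1). By Markov's inequality, the first cutoff changes the vector by at most $\sqrt{2\Gamma_0}$. By (B3), $q_0(0)\le C\sqrt{\mathcal E}$. The rest of the proof is unchanged.

## Appendix E: Local entropies

In this appendix $L$ also denotes $\sum_i(1-\hat\sigma^x_i)$ on functions of $\sigma$. The free walk has generator $-L$. We write $\sigma^i$ for $\sigma$ with spin $i$ flipped.

### 1. Low kinetic energy implies density

The next lemma combines the change of measure of Donsker and Varadhan [22] with Hopf's maximal inequality [23]. We use the latter in the following form. Let $P_s$ be a Markov semigroup on a finite set, with invariant measure $\pi$, and let $k\ge0$. Then for every $A>0$,
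$$
\pi\Big(\sup_{t>0}\frac1t\int_0^tP_sk\,ds>A\Big)\le\frac{\pi(k)}A .
$$

**Lemma 6.** If $\psi:\{\pm1\}^N\to\mathbb C$ is supported in $\mathcal S$, then
$$
\sum_{\sigma\text{ not }\delta\text{-dense}}|\psi(\sigma)|^2\le\frac{\langle\psi,L\psi\rangle}{\delta N}.
$$

*Proof.* Let $f=|\psi|$, so that $\langle f,Lf\rangle\le\langle\psi,L\psi\rangle$. On the support of $f$, consider the chain that flips spin $i$ at rate $\theta_i(\sigma)=f(\sigma^i)/f(\sigma)$. It never leaves $\mathcal S$, and it is reversible for $\pi=f^2$. Let $P_s$ be its semigroup, and put
$$
k(\sigma)=\sum_i\big(\theta_i\log\theta_i-\theta_i+1\big)\ge0 .
$$
In $\pi(k)$, the logarithmic terms cancel between the two orientations of each edge. Hence $\pi(k)=\langle f,Lf\rangle$.

Start both this chain and the free walk at $\sigma$. By the likelihood ratio formula for jump processes, the relative entropy of the first path law with respect to the second, up to time $t$, is $\int_0^tP_sk(\sigma)\,ds$. The first law gives probability one to staying in $\mathcal S$. By the data processing inequality,
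$$
-\log\mathbb P_\sigma(\text{the free walk stays in }\mathcal S\text{ during }[0,t])\le\int_0^tP_sk(\sigma)\,ds .
$$
Now apply the maximal inequality with $A=\delta N$. ∎

### 2. Proof of Theorem 2

Let $\Psi$ and $\tilde\Phi$ be as in Appendix D. By (D1) and $L\le2N$,
$$
\mathbb E\langle\Psi,L\Psi\rangle\le2\,\mathbb E\langle\tilde\Phi,L\tilde\Phi\rangle+4N\,\mathbb E\|\tilde\Phi-\Psi\|^2\le4\mathcal E+o(N).
$$
A configuration $\sigma$ is $\delta$-dense for the patterns $\xi$ exactly when $(1,\dots,1)$ is $\delta$-dense for $\xi\circ\sigma$. Let $Q$ be the indicator of the matrices for which $(1,\dots,1)$ is not $\delta$-dense.

The spin states associated with $\Psi$ by (A2) are supported in $\mathcal S$. Apply Lemma 6 to each of them and average:
$$
\mathbb E\|Q\Psi\|^2\le\frac{4\mathcal E+o(N)}{\delta N}\le\frac{8\alpha(1+\kappa^2)}{\Gamma_0\,\delta}+o(1).
$$
The theorem follows from (D2). ∎

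### 3. Proof of the Proposition

Taking $t=0$ in the definition shows that $\sigma\in\mathcal S$. The derivative of the survival probability at $t=0$ is minus the number of neighbors outside $\mathcal S$, which gives (a).

At time $t$, the free walk has law $e^{\gamma\,\sigma\cdot\sigma'}/(2\cosh\gamma)^N$, where $\tanh\gamma=e^{-2t}$. This law gives $\mathcal S$ a mass of at least $e^{-\delta Nt}=(\tanh\gamma)^{\delta N/2}$, which is (b).

For (c), let $\mathcal C$ be the connected component of $\sigma$ in $\mathcal S$. Let $\Lambda$ be the lowest eigenvalue of the compression of $L$ to $\mathcal C$. The survival probability is at most $|\mathcal C|^{1/2}e^{-\Lambda t}$ for all $t$, so $\Lambda\le\delta N$.

Let $f$ be a corresponding real eigenfunction, extended by zero and normalized by $\mathbb Ef^2=1$ under the uniform measure. Gross's logarithmic Sobolev inequality [24] states that $\mathbb E[f^2\log f^2]\le\mathbb E[fLf]$, and the right side equals $\Lambda$. By Jensen's inequality, the left side is at least $\log(2^N/|\mathcal C|)$. Hence $|\mathcal C|\ge2^Ne^{-\delta N}$. ∎
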